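# Iterated Linear Smoothing Estimates the State of Lipschitz Systems up to $1/\sqrt\pi$ of the Complex Observability Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider, on a bounded time interval, systems made of a linear part with bounded measurable coefficients and Lipschitz nonlinearities of prescribed structure. Let $\rho$ be the least time-integrated Lipschitz modulus at which a complex-valued system of this structure can lose observability. We prove that below $\rho/\sqrt\pi$ the state is recovered, globally and at a geometric rate, by repeating one suitably weighted linear Kalman smoother. The constant is independent of the dimension, the structure and the interval. It is best possible for the weighted inequality behind the iteration, and for that inequality the real radius cannot replace $\rho$. Up to universal factors in modulus and gain, the iteration also matches the worst-case noise gain of arbitrary estimators for the complex class. For real systems whose nonlinearities act through continuous matrices, we prove that one explicit causal Riccati observer certifies arbitrarily strong contraction on every subinterval if and only if all systems of the structure are observable on every subinterval. Both results apply to triangular systems with measurable, sign-changing couplings that vanish on no interval.

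## I. Introduction

State estimation for systems with Lipschitz nonlinearities has been approached through high-gain observers [2]–[5], Riccati conditions [6], delayed and switching observers [7], and iterated least squares [1], [8]. These works give conditions under which a particular type of estimator converges. When such a condition fails, it is usually unknown whether the fault lies with the estimator or with the system.

This note starts from the work of Tsinias and Kitsos [1], which builds on [9]. They freeze the nonlinearity along a trial trajectory, solve a linear least-squares problem, and repeat. No signal is differentiated, and the coefficients need only be measurable. From a Gramian condition and a contraction condition on short intervals they deduce convergence, and hence observability. We prove the reverse implication: *once the least-squares problem is weighted, observability with a universal margin forces the contraction.*

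The systems considered have the form

$$\dot x=Ax+b+\sum_{j=1}^qB_jf_j(t,H_jx),\qquad y=Cx,\qquad x\in\mathbb R^n. \tag{1.1}$$

Here $A,b,B_j,H_j,f_j$ may depend on $(t,y,u)$ and $C$ on $(t,u)$, where $u$ is the input. The class of [1] corresponds to $q=1$ and $H_1=I$.

Section II contains the main result (Proposition 2.1), its sharpness (Proposition 2.2) and the algorithm. Its hypotheses concern the complex-valued version of (1.1), or more generally $k\ge2$ coupled copies. Its conclusions also cover the real system. Section III gives cases where a hypothesis on real systems suffices, and treats triangular systems. Section IV shows that observability on all subintervals, for all nonlinearities of the given structure, yields a causal finite-dimensional observer without any normal form (Proposition 4.1).

Several ingredients are borrowed. The weights are time-varying versions of the scalings of Doyle [10]. Such scalings are exact for dynamic or operator-valued uncertainty [11], [12], whereas for static blocks measured in the maximum norm their conservatism is unbounded [13]. The sum of the block norms is used as a measure of uncertainty, for a different stability problem, in [14]. Randomized rounding of quadratic constraints, including its better behavior over $\mathbb C$, appears in [15], [16]. Near-optimality of linear estimates in linear models is studied in [17]. To our knowledge, no converse was known for memoryless nonlinearities and a fixed number of copies with a constant independent of the dimension, the number of blocks and the interval.

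*Notations:* A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the time interval under study. Intervals have positive length. We use $0/0=0$, $a/0=\infty$ for $a>0$, and $\inf\emptyset=\infty$. For a standard Gaussian vector $g\in\mathbb R^k$, $k\ge2$, let

$$\kappa_k:=\sqrt k\;\mathbb E|g|^{-1}=\sqrt{k/2}\;\frac{\Gamma((k-1)/2)}{\Gamma(k/2)}.$$

Thus $\kappa_2=\sqrt\pi$, and $\kappa_k\to1$ as $k\to\infty$.

## II. Hypotheses and Main Result

Fix an interval $[t_0,\tau]$ and insert the measured signals into the coefficients, which become known functions of time. All notions below refer to the resulting equation. We include disturbances and a prior guess $y_0$:

$$\begin{gathered}\dot x=Ax+b+\sum_jB_jf_j(t,H_jx)+B_0d,\\ y=Cx+\eta,\qquad y_0=\alpha x(t_0)+\eta_0 .\end{gathered}\tag{2.1}$$

Their size is $\mathcal E:=(\|d\|_2^2+\|\eta\|_2^2+|\eta_0|^2)^{1/2}$. Any error caused by evaluating coefficients at a noisy output must be counted in $B_0d$. The constant $\alpha\ge0$ is given, and $\alpha=0$ and $B_0=0$ are allowed.

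The real matrices $A,C,B_0,B_j,H_j$ are measurable and essentially bounded. We call them the *structure*. The function $b$ is integrable, and each $f_j$ is measurable in $t$. We assume $f_j(t,0)=0$, since this term can be moved into $b$. A *modulus* is a tuple $L=(L_1,\dots,L_q)$ of nonnegative integrable functions, and we put $\|L\|_1:=\sum_j\int_{t_0}^\tau L_j\,dt$. The system *has modulus $L$* if

$$|f_j(t,z)-f_j(t,\bar z)|\le L_j(t)|z-\bar z|\quad\text{for all }z,\bar z\text{ and a.e. }t.$$

A *$k$-fold system* is a system (2.1) with the same structure in which every signal is a matrix with $k$ columns. The maps $f_j$ may couple the columns. The case $k=1$ is the real system and $k=2$ is the complex-valued one.

**Definition 2.1.** A system is *observable* on $[t_0,\tau]$ if, for $d=0$, distinct solutions give distinct functions $Cx\in L^2$. The *observability radius* $\rho_k$ is the infimum of $\|L\|_1$ over the moduli of all unobservable $k$-fold systems. We call $\rho_2$ the *complex* radius.

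Consider a $k$-column solution of

$$\dot e=Ae+\sum_jB_jw_j+B_0d,\qquad w_j\in L^1,\tag{2.2}$$

and define its *cost*

$$c(e,w):=\sum_j\int\frac{|w_j|}{|H_je|}\,dt .$$

If the cost is finite, then $e$ solves the linear $k$-fold system with

$$b=0,\qquad f_j(t,z)=w_j(t)\,\frac{\langle H_je(t),z\rangle}{|H_je(t)|^2},\tag{2.3}$$

which has a modulus of norm $c(e,w)$. If also $d=0$, Gronwall's inequality shows that $e$ vanishes either nowhere or identically.

Call a solution of (2.2) *silent* if $d=0$ and $Ce=0$ a.e. The difference of two indistinguishable solutions of a system with modulus $L$ is silent and has cost at most $\|L\|_1$. Hence

$$\rho_k=\inf\{c(e,w):\ e\text{ is silent, has $k$ columns, and }e\not\equiv0\}.\tag{2.4}$$

**Definition 2.2.** Fix $t_*\in[t_0,\tau]$. An *estimator with gain $M$* for a given system is any map $X$ such that $|X(y_0,y)-x(t_*)|\le M\mathcal E$ for all solutions and disturbances. It may be nonlinear or discontinuous, and it may depend on the $f_j$.

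We next define the iteration. *Weights* are measurable functions $\mu_1,\dots,\mu_q$ bounded above and below by positive constants. Given a continuous trial trajectory $z$, put $F:=b+\sum_jB_jf_j(t,H_jz)$. Let $\mathcal Fz$ be the trajectory that minimizes

$$|y_0-\alpha x(t_0)|^2+\|y-Cx\|_2^2+\|d\|_2^2+\sum_j\int\mu_jL_j|v_j|^2dt\tag{2.5}$$

over $(x(t_0),d,v)$, subject to $\dot x=Ax+F+B_0d+\sum_jB_jL_jv_j$. This is a linear Kalman smoother. With $R:=B_0B_0'+\sum_j(L_j/\mu_j)B_jB_j'$, it is computed from

$$\begin{aligned}-\dot\Sigma&=A'\Sigma+\Sigma A+C'C-\Sigma R\Sigma,&&\Sigma(\tau)=0,\\ -\dot\beta&=(A-R\Sigma)'\beta+C'y-\Sigma F,&&\beta(\tau)=0,\\ \dot x&=Ax+F+R(\beta-\Sigma x),&&(\alpha^2I+\Sigma(t_0))x(t_0)=\alpha y_0+\beta(t_0).\end{aligned}$$

No derivative of $u$ or $y$ occurs. For $R=0$ and $\alpha=0$, the matrix $\Sigma(t_0)$ is the observability Gramian and $\mathcal F$ is the map iterated in [1].

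To choose the weights, let $\mathcal H$ be the Hilbert space of one-column triples $\xi=(e_0,d,v)$ with

$$\|\xi\|^2:=|e_0|^2+\|d\|_2^2+\sum_j\int L_j|v_j|^2dt .$$

Let $e=e_\xi$ solve (2.2) with $w_j=L_jv_j$ and $e(t_0)=e_0$. Put

$$N(\xi)^2:=\alpha^2|e_0|^2+\|d\|_2^2+\|Ce\|_2^2,\qquad [e]^2:=\sum_j\int\mu_jL_j|H_je|^2dt .$$

Given $\ell\in(0,1)$ and $G\in(0,\infty]$, the weights are *admissible* if, for some $\varepsilon>0$ and all $\xi\in\mathcal H$,

$$\ell^{-2}[e]^2+G^{-2}|e(t_*)|^2+\varepsilon\|\xi\|^2\le N(\xi)^2+\sum_j\int\mu_jL_j|v_j|^2dt.\tag{2.6}$$

This condition involves the nonlinearities only through $L$.

Given a modulus $L$ and $\ell\in(0,1)$, we use either one of the following hypotheses.

**O1.** For some $k\ge2$ we have $\kappa_k\|L\|_1<\ell\rho_k$. In this case we set $G=\infty$.

**O2.** For some $k\ge2$ and $\Lambda,M,G\in(0,\infty)$, every $k$-fold system with a modulus of norm at most $\Lambda$ has an estimator with gain $M$, and

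$$\frac{\|L\|_1}{\ell\Lambda}+\frac MG<\frac1{\kappa_k}.\tag{2.7}$$

**Proposition 2.1.** *Under O1 or O2, admissible weights exist. For any admissible weights there is a constant $K$ such that the following holds for every system with modulus $L$, real or with any number of columns. For any data and any continuous $z_0$, the iterates $z_{i+1}=\mathcal Fz_i$ satisfy $\|z_i-\hat x\|_\infty=O(\ell^i)$, where $\hat x$ does not depend on $z_0$. Moreover*

$$\|\hat x-x\|_\infty\le K\mathcal E,\qquad\text{and, if }G<\infty,\qquad|\hat x(t_*)-x(t_*)|\le G\mathcal E .$$

**Remark 2.1.** For $k=2$, condition (2.7) holds with $\|L\|_1\le\Lambda/8$, $\ell=1/2$ and $G=4M$. Suppose that some estimators, however complicated, achieve gain $M$ on the complex systems of size $\Lambda$. Then on systems of size $\Lambda/8$, linear smoothing converges at rate $2^{-i}$ and achieves gain $4M$.

*Proof of Proposition 2.1.*

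*Step 1: Admissible weights give convergence.* Summing over columns extends (2.6) to any number of columns. Define

$$T\xi:=\big(\alpha e_0,\ d,\ Ce_\xi,\ (\sqrt{\mu_j}\,v_j)_j\big),$$

with the last components in $L^2(L_jdt)$. The right side of (2.6) is $\|T\xi\|^2$, so $T$ is injective with closed range.

Write $f_j(t,H_jz)=L_jh_j(z)$, so that $|h_j(z)-h_j(\bar z)|\le|H_j(z-\bar z)|$. Let $x_b$ solve $\dot x_b=Ax_b+b$ with $x_b(t_0)=0$. After absorbing $h_j(z)$ into $v_j$ in (2.5), we have $\mathcal Fz=x_b+e_{\xi(z)}$. Here $T\xi(z)$ is the orthogonal projection onto the range of $T$ of

$$\big(y_0,\ 0,\ y-Cx_b,\ (\sqrt{\mu_j}\,h_j(z))_j\big).$$

Projections are nonexpansive, so $\|T(\xi(z)-\xi(\bar z))\|\le[z-\bar z]$. Choose $K$ with $\|e_\xi\|_\infty\le K\sqrt\varepsilon\,\|\xi\|$ for all $\xi$. Then (2.6) gives

$$[\mathcal Fz-\mathcal F\bar z]\le\ell\,[z-\bar z],\qquad\|\mathcal Fz-\mathcal F\bar z\|_\infty\le K[z-\bar z].\tag{2.8}$$

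Hence the iterates converge uniformly, at rate $\ell^i$, to a unique fixed point $\hat x$.

The true solution is $x=x_b+e_{\xi^*}$ with $\xi^*=(x(t_0),d,h(x))$. The projection fixes $T\xi^*$, so

$$\|T(\xi(\hat x)-\xi^*)\|^2\le\mathcal E^2+[\hat x-x]^2 .$$

Apply (2.6) and use $\ell<1$ to obtain

$$G^{-2}|\hat x(t_*)-x(t_*)|^2+\varepsilon\|\xi(\hat x)-\xi^*\|^2\le\mathcal E^2 .$$

Both error bounds follow.

*Step 2: The obstruction to admissible weights.* Assume that no admissible weights exist. We show that there are orthogonal $\xi^1,\xi^2,\ldots\in\mathcal H$ with $0<\sum_r\|\xi^r\|^2\le1$ such that

$$\sum_r|v_j^r(t)|^2\le\ell^{-2}\sum_r|H_je^r(t)|^2\quad\text{for $L_jdt$-a.e. $t$ and every $j$},\tag{2.9a}$$

$$\sum_rN(\xi^r)^2\le G^{-2}\sum_r|e^r(t_*)|^2.\tag{2.9b}$$

Let $\Omega$ be the disjoint union of $q$ copies of $[t_0,\tau]$, carrying the measures $L_jdt$, and an atom of mass one. Define $\varphi_\xi,\psi_\xi\in L^1(\Omega)$ as follows:

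- on the $j$-th copy, $\varphi_\xi=|v_j|^2$ and $\psi_\xi=\ell^{-2}|H_je|^2$;
- at the atom, $\varphi_\xi=N(\xi)^2$ and $\psi_\xi=G^{-2}|e(t_*)|^2$.

Let $\mathcal K$ be the sum of the convex hull of $\{\varphi_\xi-\psi_\xi:\|\xi\|=1\}$ and the cone of nonnegative functions in $L^1(\Omega)$.

Suppose that $0\notin\overline{\mathcal K}$. The Hahn–Banach theorem gives $\mu\in L^\infty(\Omega)$ whose integral against elements of $\mathcal K$ has a positive lower bound. Necessarily $\mu\ge0$. Since $\int\psi_\xi$ is bounded on the unit sphere, we may add a small positive constant to $\mu$ and keep a positive lower bound. Division by the value at the atom then yields (2.6), contrary to our assumption. Thus $0\in\overline{\mathcal K}$.

For measurable $E\subset\Omega$, let $\Phi_E$ and $\Psi_E$ be the bounded nonnegative operators on $\mathcal H$ with quadratic forms $\int_E\varphi_\xi$ and $\int_E\psi_\xi$. Since $0\in\overline{\mathcal K}$, there are finite-rank operators $Q_i\ge0$ of trace one such that

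$$\operatorname{tr}(Q_i\Phi_E)\le\operatorname{tr}(Q_i\Psi_E)+1/i\quad\text{for all }E.\tag{2.10}$$

We have $\int_s^tL_j|v_j|\le(\int_s^tL_j)^{1/2}\|\xi\|$. By the Arzelà–Ascoli theorem, $\xi\mapsto e_\xi$ is therefore compact into $C^0$, and each $\Psi_E$ is compact.

The trace class is the dual of the separable space of compact operators on $\mathcal H$. Along a subsequence, then, $\operatorname{tr}(Q_iS)\to\operatorname{tr}(QS)$ for every compact $S$, where $Q\ge0$ and $\operatorname{tr}Q\le1$. Expanding $\operatorname{tr}(\Phi_E^{1/2}Q_i\Phi_E^{1/2})$ in an orthonormal basis and using Fatou's lemma, we get

$$\operatorname{tr}(Q\Phi_E)\le\operatorname{tr}(Q\Psi_E)\quad\text{for all }E.$$

Let $\Pi_0$ be the finite-rank projection onto the component $e_0$. We have $I\le\Pi_0+\Phi_\Omega$, so (2.10) gives $\operatorname{tr}(Q(\Pi_0+\Psi_\Omega))\ge1$. Hence $Q\neq0$. Its spectral decomposition $Q=\sum_r\xi^r\otimes\xi^r$ yields (2.9).

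*Step 3: A Gaussian inequality.* Let $g_1,g_2,\ldots$ be independent standard Gaussian rows of length $k\ge2$. Let $(V^r)$ be a sequence in a Hilbert space and $(Z^r)$ a sequence in a Euclidean space, with $\sum|V^r|^2\le a^2\sum|Z^r|^2<\infty$ for some $a\ge0$. We claim that $V=\sum V^rg_r$ and $Z=\sum Z^rg_r$ satisfy

$$\mathbb E\frac{|V|}{|Z|}\le\kappa_ka.\tag{2.11}$$

This is trivial if all $Z^r$ vanish, so normalize $\sum|Z^r|^2=1$. An orthogonal change of basis in the sequence index preserves the law of $(V,Z)$ and both sums. By the singular value decomposition, we may thus take the $Z^r$ orthogonal. Then $|Z|^2=\sum\lambda_r|g_r|^2$, with $\lambda_r\ge0$ and $\sum\lambda_r=1$. Convexity of $s\mapsto s^{-1/2}$ gives

$$\mathbb E|Z|^{-1}\le\sum_r\lambda_r\,\mathbb E|g_r|^{-1}=\kappa_k/\sqrt k .$$

Conditionally on all the norms $|g_r|$, the mean of $|V|^2$ is $\sum|V^r|^2|g_r|^2$. With the other rows fixed, $|g_r|^2$ increases with $|g_r|$ while $|Z|^{-1}$ does not, so their covariance is nonpositive. Hence

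$$\mathbb E\frac{|V|^2}{|Z|}=\sum_r|V^r|^2\,\mathbb E\frac{|g_r|^2}{|Z|}\le a^2k\,\mathbb E|Z|^{-1}.$$

The Cauchy–Schwarz inequality now gives $(\mathbb E\,|V|/|Z|)^2\le a^2k(\mathbb E|Z|^{-1})^2\le a^2\kappa_k^2$, which is (2.11).

*Step 4: The obstruction contradicts O1 and O2.* Let $\xi^r$ be as in Step 2. The random element $\Xi=\sum\xi^rg_r$ of $\mathcal H^k$ is almost surely nonzero. Let $(e,w,d)$ be the corresponding solution of (2.2). By (2.9), (2.11) and Tonelli's theorem,

$$\mathbb E\,c(e,w)\le\frac{\kappa_k\|L\|_1}{\ell},\qquad\mathbb E\frac{N(\Xi)}{|e(t_*)|}\le\frac{\kappa_k}G.\tag{2.12}$$

Both random quantities are thus almost surely finite. It follows that $e(t_*)\ne0$ almost surely. Otherwise $N(\Xi)=0$, so $d=0$, and finite cost forces $e\equiv0$, $w=0$ and $\Xi=0$.

Under O1 we have $G=\infty$, so $N(\Xi)=0$ and $e$ is silent. Then (2.4) and (2.12) give $\rho_k\le\kappa_k\|L\|_1/\ell$, a contradiction.

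Under O2, (2.7) and (2.12) give a realization with $e(t_*)\neq0$ and

$$\frac{c(e,w)}\Lambda+\frac{MN(\Xi)}{|e(t_*)|}<1 .\tag{2.13}$$

The corresponding system (2.3) has a modulus of norm less than $\Lambda$, so it has an estimator $X$ with gain $M$. The data $(y_0,y)=(0,0)$ arise from the zero solution with $\mathcal E=0$, so $X(0,0)=0$. They also arise from the solution $e$ with $\mathcal E=N(\Xi)$. Hence $|e(t_*)|\le MN(\Xi)$, which contradicts (2.13). ∎

For $\alpha=0$ and $G=\infty$, let $\gamma$ be the infimum of $\|L\|_1$ over the moduli that have no admissible weights for any $\ell<1$.

**Proposition 2.2.** *For every structure and every $k\ge2$,*

$$\gamma\le\rho_k\le\kappa_k\gamma .\tag{2.14}$$

*In particular, $\gamma\le\rho_2\le\sqrt\pi\,\gamma$ and $\gamma=\inf_k\rho_k$. No constant smaller than $\kappa_k$ is valid for all structures. There is a structure with $\gamma\le1$ and $\rho_1=\infty$.*

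*Proof.* If $L$ has admissible weights, Step 1 recovers each undisturbed solution from its output. This gives $\gamma\le\rho_k$. The other inequality follows from Proposition 2.1 under O1.

For sharpness, let $m\ge\max\{k,2\}$. Choose a measurable map $\zeta$ from $[0,1]$ to the unit sphere of $\mathbb R^m$ that carries Lebesgue measure to the uniform distribution. Consider

$$\dot x^1=x^2+f(t,\sqrt m\,\zeta(t)'x^2),\qquad\dot x^2=0,\qquad y=x^1,$$

with $x^1,x^2\in\mathbb R^m$. The silent solutions are $e^1=0$, $e^2=V$, $w=-V$, with constant $V\in\mathbb R^{m\times k}$.

Take $L\equiv1$. Inserting these solutions into (2.6), and summing over an orthonormal basis of vectors $V$, gives $\ell^{-2}m\int\mu<m\int\mu$. This is impossible, so $\gamma\le1$.

If $|V|=1$ and $V$ has squared singular values $\lambda_1,\dots,\lambda_k$, the cost is

$$m^{-1/2}\int_0^1\Big(\sum_{i\le k}\lambda_i\zeta_i^2\Big)^{-1/2}dt .$$

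For $k=1$ this is infinite, so $\rho_1=\infty$. For $k\ge2$ it is convex and symmetric in $\lambda$, so it is least at $\lambda_i=1/k$. The length and direction of a standard Gaussian vector in $\mathbb R^m$ are independent, which shows that this minimum is $\kappa_k/\kappa_m$. Thus $\rho_k/\gamma\ge\kappa_k/\kappa_m$, and we let $m\to\infty$. ∎

**Remark 2.2.** The modulus cannot be measured in the supremum norm instead. If $m>k$ in the example, then $|V|/|\zeta'V|$ is essentially unbounded for every $V\ne0$. Every $k$-fold system with a bounded modulus is then observable, although $L\equiv1$ has no admissible weights.

### Algorithm

Assume exact data and $\alpha=0$.

**Case I: a modulus with $\sqrt\pi\,\|L\|_1<\rho_2$ is known.**

*Step 1.* Choose $\ell$ as in O1 and find admissible weights. Condition (2.6) is convex in $\mu$, and step functions suffice, although we give no bound on the number of steps.

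To see this, let $\mu$ be admissible, and let step functions $\mu^i$ with common positive bounds converge to $\mu$ a.e. Suppose that infinitely many are inadmissible. Then there are unit vectors $\xi_i$ at which (2.6) fails with weights $\mu^i$ and $\varepsilon=1/i$. Pass to a weak limit $\xi$. Uniform convergence of $e_{\xi_i}$, weak lower semicontinuity and admissibility of $\mu$ give $\xi=0$. Hence $e_{\xi_i}\to0$ uniformly, and the failed inequality forces $\|\xi_i\|\to0$, a contradiction.

*Step 2.* Iterate $\mathcal F$ from $z_0=0$. By (2.8), $\|z_i-\hat x\|_\infty\le K[z_i-z_{i-1}]/(1-\ell)$, and $\hat x=x$.

**Case II: $\rho_2=\infty$, and the $f_j$ have an integrable modulus on each ball.** No bound on the solution is assumed known.

*Step 1.* For $\nu=1,2,\ldots$, compose each $f_j$ with the projection onto the ball of radius $\nu$. The truncated system has a modulus, so Case I provides weights with $\ell=1/2$.

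*Step 2.* Iterate until the bound of Case I is at most $2^{-\nu}$, and call the result $X_\nu$.

Once $\nu\ge\max_j\|H_jx\|_\infty$, the true solution solves the truncated system, and $\|X_\nu-x\|_\infty\le2^{-\nu}$. This solves the approximate state estimation design problem (SEDP) of [1] on the whole fixed interval.

## III. Application

Call a structure *absolutely observable* on an interval if $\rho_1=\infty$ there. This means that every real system with an integrable modulus is observable. By Proposition 2.2, this does not in general guarantee admissible weights. It does in the following two cases. The first covers the class of [1], with any prescribed range $\operatorname{im}B_1(t)$ for the nonlinearity.

**Proposition 3.1.** *Assume one of the following:*

*(a) $H_j=I$ for all $j$, and the structure is absolutely observable on $[t_0,\tau]$;*

*(b) the $H_j$ are continuous, and the structure is absolutely observable on every subinterval of some interval $\mathcal I\subset[t_0,\tau]$.*

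*Then $\rho_k=\gamma=\infty$ for all $k$, and Case II of the algorithm applies. In particular, when all $H_j=I$ and $\alpha=0$, absolute observability is necessary and sufficient for every modulus to have admissible weights.*

*Proof.* Suppose that $(E,W)$ is a nonzero silent $k$-column solution of finite cost. Then $E$ vanishes nowhere.

(a) Let $\mathcal N$ be the vector space of all real silent solutions on $[t_0,\tau]$, with no condition on their cost. It is closed under concatenation at a time where two elements agree. It contains the columns of $E$, so its elements have no common zero. We construct an element with no zero. Since $H_j=I$, this element has finite cost, which contradicts $\rho_1=\infty$.

Let $s>t_0$ be the supremum of the times $t$ for which some element has no zero on $[t_0,t]$. Choose $\bar e\in\mathcal N$ with no zero on $[s_1,s_2]$, where $s_1<s\le s_2$, and $s_2>s$ unless $s=\tau$. Choose $e\in\mathcal N$ with no zero on $[t_0,s_1]$. By concatenating with zero, we may assume that $e$ vanishes after its first zero, and that $\bar e$ vanishes before its last zero in $[t_0,s_1]$.

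These two functions have no common zero in $[t_0,s_2]$. Either $e-\bar e$ has no zero there, or $e(t)=\bar e(t)\ne0$ at some $t\le s_2$. In the latter case, following $e$ up to $t$ and $\bar e$ afterwards gives an element with no zero on $[t_0,s_2]$. In both cases $s_2\le s$. Hence $s_2=\tau$, and we have the required element.

(b) Choose an interior point $t_1$ of $\mathcal I$ at which $J(t):=\{j:H_jE(t)\neq0\}$ has the largest cardinality. By continuity, $J(t)=J(t_1)=:J$ near $t_1$. Thus $W_j=0$ a.e. there for $j\notin J$.

Finitely many proper subspaces do not cover $\mathbb R^k$. Hence there is $a$ with $E(t_1)a\ne0$ and $H_jE(t_1)a\ne0$ for all $j\in J$. On a small interval about $t_1$, the pair $(Ea,Wa)$ is real, nonzero, silent and of finite cost. This is a contradiction. ∎

We now turn to the triangular system

$$\begin{aligned}\dot x_i&=a_{i+1}(t,y,u)\,x_{i+1}+f_i(t,x_1,\dots,x_i,u),\quad i<n,\\ \dot x_n&=f_n(t,x_1,\dots,x_n,u),\qquad y=x_1.\end{aligned}\tag{3.1}$$

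Here $B_j$ is the $j$-th unit vector and $H_j$ selects the first $j$ coordinates. Along the measured signals we assume the following.

**H1.** The $a_i$ are measurable and essentially bounded. The $f_i$ are measurable in $t$, integrable at $x=0$, and have an integrable modulus on each ball.

**H2.** Either (i) $a_2\cdots a_n\ne0$ on a set $S\subset[t_0,\tau]$ of positive measure, or (ii) there is an interval $S\subset[t_0,\tau]$ such that no $a_i$ vanishes a.e. on any subinterval of $S$.

**Proposition 3.2.** *Under H1 and H2, $\rho_k=\infty$ for all $k$. Case II of the algorithm therefore recovers the solution of (3.1) uniformly on $[t_0,\tau]$.*

**Remark 3.1.** In [1], the functions $f_i$ with $i<n$ depend on the state only through $y$, and the product of the couplings must be nonzero on a set with interior. Fully triangular nonlinearities are treated in [7], for $C^1$ couplings and inputs.

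*Proof of Proposition 3.2.* Let $e$ be silent and of finite cost, with rows $e_i$. Then $e_1=0$. Suppose that $e_1,\dots,e_i$ vanish a.e. on $S$, with $i<n$. Finite cost gives $w_i=0$ a.e. on $S$. Also $\dot e_i=0$ a.e. on $S$, since an absolutely continuous function has zero derivative a.e. on its zero set. Hence $a_{i+1}e_{i+1}=0$ a.e. on $S$.

In case (i), this gives $e_{i+1}=0$ a.e. on $S$. In case (ii), $e_{i+1}$ vanishes on a dense subset of $S$, and hence on $S$. By induction $e$ has a zero, so $e\equiv0$. ∎

**Example 3.1.** Let $n=3$, and let $D$ be a measurable set such that $D$ and its complement have positive measure in every interval. Take $a_2=\chi_D$ and $a_3=1-\chi_D$, each multiplied by an arbitrary measurable sign. Then $a_2a_3\equiv0$, so the frozen linear part is unobservable at every instant. Nevertheless H2(ii) holds.

## IV. Additional Hypotheses and Hybrid Observer

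Proposition 2.1 gives a hybrid observer directly. Suppose that O2 holds with common constants on successive intervals $[t_\nu,t_{\nu+1}]$, with $t_*=t_{\nu+1}$ and $\alpha G<1$. Use $y_0=\alpha\hat x_\nu$ as the prior, and reset the estimate to $\hat x_{\nu+1}:=\hat x(t_{\nu+1})$. Then

$$|\hat x_{\nu+1}-x(t_{\nu+1})|^2\le(\alpha G)^2|\hat x_\nu-x(t_\nu)|^2+G^2\int_{t_\nu}^{t_{\nu+1}}(|d|^2+|\eta|^2)\,dt .$$

This observer stores the data of one interval. Under hypothesis (b) of Proposition 3.1, storage and the search for weights can both be avoided.

From now on all systems are real. For $\theta\ge1$, $\bar L:=\sum_jL_j$ and $s_j:=\operatorname{tr}(H_jPH_j')$, consider

$$\dot{\hat x}=A\hat x+b+\sum_jB_jf_j(t,H_j\hat x)+\theta PC'(y-C\hat x),\tag{4.1a}$$

$$\begin{aligned}\dot P={}&AP+PA'+\bar LP+\sum_jL_js_jB_jB_j'\\&+\theta^{-1}B_0B_0'-\theta PC'CP,\qquad P(t_0)=I.\end{aligned}\tag{4.1b}$$

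Equation (4.1b) is of the type introduced by Wonham for multiplicative noise [18]. Its use against deterministic uncertainty goes back at least to [19]. Stabilizability of time-invariant systems for all noise intensities is studied in [20]. Our contribution is the following equivalence, for measurable coefficients and arbitrary structure.

**Proposition 4.1.** *The solution of (4.1b) exists and is positive definite on $[t_0,\tau]$. For every system with modulus $L$, the error $e=x-\hat x$ satisfies*

$$|e(t)|^2\le\operatorname{tr}P(t)\Big(|e(t_0)|^2+\theta\int_{t_0}^t(|d|^2+|\eta|^2)\,ds\Big).\tag{4.2}$$

*If the $H_j$ are continuous and $\mathcal I$ is an interval, the following are equivalent:*

*(a) the structure is absolutely observable on every subinterval of $\mathcal I$;*

*(b) for every $[t_0,\tau]$ that meets the interior of $\mathcal I$, and every modulus $L$, we have $P(\tau)\to0$ as $\theta\to\infty$.*

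*Proof.* While $P>0$, it satisfies $\dot P\ge\tilde AP+P\tilde A'$ with $\tilde A=A-\frac\theta2PC'C$. So it cannot become singular. Moreover,

$$\tfrac d{dt}\operatorname{tr}P\le c_0(t)\operatorname{tr}P+\theta^{-1}|B_0|^2,\tag{4.3}$$

with $c_0$ integrable and independent of $\theta$. Thus $P$ exists on $[t_0,\tau]$ and is bounded uniformly in $\theta\ge1$.

Put $p=P^{-1}e$, $U=e'p$ and $w_j=f_j(t,H_jx)-f_j(t,H_j\hat x)$. Differentiation gives

$$\begin{aligned}\dot U={}&-\theta|Ce|^2-2\theta\eta'Ce+2d'B_0'p-\theta^{-1}|B_0'p|^2\\&+\sum_j\big(2w_j'B_j'p-L_jU-L_js_j|B_j'p|^2\big).\end{aligned}$$

Since $ee'\le UP$, we have $|w_j|\le L_j\sqrt{s_jU}$, and each term of the sum is nonpositive. Hence $\dot U\le\theta(|d|^2+|\eta|^2)$, which proves (4.2).

*(b) implies (a).* Let $e$ be silent and of finite cost on $[t_0,\tau]\subset\mathcal I$. Apply (4.2) to the system (2.3), with $x=e$ and $\hat x=0$. Letting $\theta\to\infty$ gives $e(\tau)=0$, so $e\equiv0$.

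*(a) implies (b).* Suppose that $\operatorname{tr}P(\tau)$ stays away from zero along a sequence $\theta\to\infty$. By (4.1b), $\dot P\le c_1(t)I$ with $c_1$ integrable and independent of $\theta$. Helly's theorem for monotone functions, with polarization, gives a subsequence along which $P(t)\to X(t)$ for every $t$. The limit satisfies

$$X(t)\ge X(t')-\Big(\int_t^{t'}c_1\Big)I\qquad(t<t').\tag{4.4}$$

By (4.3), $X(\tau)\neq0$ implies $X(t)\ne0$ for all $t$.

Choose an interior point $t_2$ of $\mathcal I\cap[t_0,\tau]$ at which

$$J(t):=\{j:\operatorname{tr}(H_jXH_j')(t)>0\}$$

has the largest cardinality. By (4.4) and continuity of the $H_j$, we have $J(t)=J(t_2)=:J$ on some $[t_1,t_2]\subset\mathcal I\cap[t_0,\tau]$. Choose $a\in\mathbb R^n$ with $X(t_2)a\ne0$ and $H_jX(t_2)a\ne0$ for all $j\in J$.

For each $\theta$, now let $p$ solve

$$\dot p=-A'p-\bar Lp+\theta C'CPp,\qquad p(t_2)=a,$$

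and set $e=Pp$, $v_j=s_jB_j'p$ and $d=\theta^{-1}B_0'p$. From (4.1b),

$$\dot e=Ae+\sum_jB_jL_jv_j+B_0d,$$

$$\tfrac d{dt}(p'e)+\bar L\,p'e=\theta(|Ce|^2+|d|^2)+\sum_jL_js_j|B_j'p|^2 .$$

Since $p'e\ge0$, integration gives

$$\int_{t_1}^{t_2}\Big(\theta|Ce|^2+\theta|d|^2+\sum_jL_js_j|B_j'p|^2\Big)dt\le\exp(\|L\|_1)\,a'P(t_2)a\le c_2,$$

with $c_2$ independent of $\theta$. Thus $Ce$ and $d$ tend to zero in $L^2$, and each $v_j$ is bounded in $L^2(L_jdt)$. For $j\notin J$, dominated convergence gives

$$\int_{t_1}^{t_2}L_j|v_j|\,dt\le\Big(c_2\int_{t_1}^{t_2}L_js_j\,dt\Big)^{1/2}\to0 .$$

Along a further subsequence, the $v_j$ converge weakly and $e$ converges uniformly. The limit is silent, has $w_j=0$ for $j\notin J$, and equals $X(t_2)a$ at $t_2$. On a short interval ending at $t_2$, all $|H_je|$ with $j\in J$ are bounded away from zero. The limit is therefore nonzero and of finite cost there, which contradicts (a). ∎

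A single value of $\theta$ can be fixed before the coefficients are measured.

**Proposition 4.2.** *Let $C,B_0,B_j,H_j$ and $L$ be constant. Let $\mathcal A\subset L^\infty([0,\sigma];\mathbb R^{n\times n})$ be weak-$*$ compact. Assume that each $A\in\mathcal A$ satisfies condition (a) of Proposition 4.1 on some interval, which may depend on $A$. Run (4.1) on $[0,\infty)$, resetting $P$ to $I$ at the times $\nu\sigma$. Then there is $\theta$ such that*

$$|e((\nu+1)\sigma)|^2\le\tfrac14|e(\nu\sigma)|^2+\tfrac\theta4\int_{\nu\sigma}^{(\nu+1)\sigma}(|d|^2+|\eta|^2)\,dt$$

*for every system with modulus $L$ whose segments $A(\nu\sigma+\cdot)$ all lie in $\mathcal A$. Without disturbances, this hybrid observer converges globally and exponentially.*

*Proof.* First, $P$ decreases with $\theta$. If $\bar P$ corresponds to $\bar\theta>\theta$, then $D=P-\bar P$ satisfies

$$\dot D=\tilde AD+D\tilde A'+\sum_jL_j\operatorname{tr}(H_jDH_j')B_jB_j'+Y,\qquad D(0)=0 .$$

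Here $\tilde A=A+\frac12\bar LI-\frac\theta2(P+\bar P)C'C$ and

$$Y=(\theta^{-1}-\bar\theta^{-1})B_0B_0'+(\bar\theta-\theta)\bar PC'C\bar P\ge0 .$$

Successive approximations in the variation-of-constants formula give $D\ge0$.

Second, for fixed $\theta$, the matrix $P(\sigma)$ depends continuously on $A$ in the compact metrizable space $\mathcal A$. Indeed, if $A_i\to A$ weak-$*$, the corresponding solutions are bounded and equicontinuous. Every uniform limit solves the integral form of (4.1b) for $A$, whose solution is unique.

By Proposition 4.1 and Dini's theorem, $\operatorname{tr}P(\sigma)\le1/4$ on $\mathcal A$ for large $\theta$. The claim follows from (4.2), with (4.3) bounding the error between resets. ∎

**Remark 4.1.** For (3.1) with uniformly globally Lipschitz $f_i$, fix a bound on the couplings, a length $\delta>0$ and a function $\omega>0$. Let $\mathcal A$ consist of the couplings for which some interval of length $\delta$ has the following property: on each of its subintervals, of any length $r$, the primitive of every $a_i$ oscillates by at least $\omega(r)$. Weak-$*$ convergence gives uniform convergence of primitives, so $\mathcal A$ is compact. Proposition 3.2 verifies condition (a).

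Such classes cover all bounded periodic couplings satisfying H2(ii), including periodic versions of Example 3.1. They also cover bounded uniformly continuous couplings with $\inf_t\int_t^{t+\sigma}|a_2\cdots a_n|\,ds>0$.

**Example 4.1.** Observability on the whole interval alone does not suffice for a causal design of the form (4.1a). On $[0,3]$, let

$$\dot x_1=0,\qquad\dot x_2=\chi_{[1,2]}(t)f(t,x_1),\qquad y=\chi_{[0,1]}x_2+\chi_{[2,3]}x_1 .$$

A silent solution of finite cost has $e_1=0$, hence $w=0$ and $e_2=0$. Thus $\rho_2=\infty$, and the iteration of Section II works for every modulus.

Now replace $\theta PC'$ in (4.1a) by any integrable gain chosen from the structure and a constant modulus $L$. Take $f=\pm Lx_1$ and the initial error $(1,0)'$. Then $e(2)=(1,\pm L)'$. The error transition matrix on $[2,3]$ fixes $(0,1)'$, so the two final errors differ by $(0,2L)'$. One of them has norm at least $L$. For $L\ge1$, no such gain contracts the error for all $f$.

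## V. Conclusion

For Lipschitz systems with bounded measurable coefficients, a weighted form of the least-squares iteration of [1] converges globally whenever the integrated modulus is below $1/\sqrt\pi$ times the complex observability radius. The constant is optimal for the underlying inequality. Up to universal factors, the iteration is also as insensitive to noise as any estimator for the complex class. When all real systems of a structure with continuous $H_j$ are observable on every subinterval, a causal Riccati observer with one scalar parameter is enough.
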